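\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\Sym{\mathrm{Sym}}
\def\Alt{\mathrm{Alt}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Concentric Group Source Codes:\\ Excess Distortion for the Gaussian Source at a Fixed Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group source code is an orbit of a finite orthogonal group; permutation codes are the best-known examples. We determine how well a union of $J$ orbits in $\R^n$ can quantize a memoryless Gaussian source at a fixed positive rate under squared error, when the groups and initial codewords are chosen freely. For one orbit, the least excess over the rate--distortion bound has exact order $\log\log n/\log n$. The order is unchanged with up to $\exp(n/(\log n)^{1/2+\epsilon})$ orbits, for fixed $\epsilon>0$. With $e^{\delta n}$ orbits and small fixed $\delta>0$, the least excess is $n^{-\Theta(\delta^2)}$. Upper and lower bounds of the same form cover the range in between. The lower bounds apply to all finite groups and use the classification of finite simple groups.
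\end{abstract}

\section{Introduction}
The codewords of a permutation source code~\cite{Dunn,BJW} are the images of one initial codeword under the symmetric group. This symmetry has a price. For long blocks, the best permutation code only matches entropy-constrained scalar quantization~\cite{Berger}, although unstructured codes on a sphere attain the Gaussian rate--distortion bound~\cite{Sakrison}. Nguyen, Varshney, and Goyal~\cite{NVG} narrowed the gap at moderate block lengths by using several initial codewords, an idea going back to Lu \emph{et al.}~\cite{Lu}. They remarked that other groups, as in Slepian's group codes~\cite{Slepian}, could take the place of the symmetric group.

This paper determines how much these two freedoms can gain for a Gaussian source at a fixed rate. A single orbit of a well-chosen group does approach the rate--distortion bound, but every choice of groups does so slowly. The least excess distortion in dimension $n$ has order $\log\log n/\log n$, whereas unstructured codes achieve $O(\log n/n)$. An excess of $\epsilon$ therefore requires dimension $\exp(\Theta(\epsilon^{-1}\log\epsilon^{-1}))$. Additional initial codewords do not improve the order until their number reaches $\exp(n/(\log n)^{1/2+o(1)})$, and polynomial convergence requires exponentially many. Theorem~\ref{thm:main} gives the trade-off.

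The closest earlier construction is the vector permutation code of Finamore \emph{et al.}~\cite{Finamore}, which permutes blocks of components. Our one-orbit upper bound uses such codes with growing blocks, analyzed in the manner of Berger~\cite{Berger}; this is the easy part. The main contributions are the converse over all finite groups and a matching design with many orbits. Green~\cite{Green} and Sah \emph{et al.}~\cite{SSZ} also obtained geometric bounds valid for all finite groups. They show that every orbit lies close to a proper subspace, which is a worst-case statement with no rate constraint. Like theirs, our group-theoretic argument isolates large alternating groups by the methods of Collins~\cite{Collins2}. Our grouping of diagonally linked alternating factors is similar to that of Kempe \emph{et al.}~\cite{KPS}.

Section~\ref{sec:back} collects facts about spherical codes and finite groups. Section~\ref{sec:main} states the main theorem and reduces its converse to an inequality for one orbit. Section~\ref{sec:design} constructs the codes, and Section~\ref{sec:converse} proves the inequality. Section~\ref{sec:concl} concludes. Two group-theoretic proofs appear in the appendices.

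\section{Background}
\label{sec:back}
Logarithms are natural. The rate $R>0$ is fixed, and $D=e^{-2R}$ is the distortion--rate function of the $\cN(0,1)$ source. The letters $c$ and $C$ denote positive constants that depend only on $R$ and may change between occurrences. ``Large'' means beyond a threshold depending only on $R$. On any Euclidean space, $\gamma$ is the standard Gaussian measure, and $X$ and $Z$ have law $\gamma$.

\subsection{Spherical Codes}
For large $b$, the unit sphere of $\R^b$ can be covered by at most $b^3(\sin\phi)^{-b}$ caps of angular radius $\phi<\pi/2$~\cite{BW}. Take $\sin\phi=e^{-R}b^{3/b}$ and place codewords at radius $\sqrt b\cos\phi$ in the directions of the centers. Since $\sqrt b\,E\|X\|\ge b-1$, we obtain at most $e^{bR}$ codewords, of norm at most $\sqrt b$, with
\begin{equation}
E\|X-\hat X\|^2\le b\sin^2\phi+2\le bD+C\log b. \label{eq:sph}
\end{equation}

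We will use standard estimates for a $\chi^2$ variable $Q$ with $b-1$ degrees of freedom, $b$ large. We have $\Pr(Q\le b)\ge1/2$, its density satisfies $f_Q\le C/\sqrt b$, and
\begin{equation}
f_Q(q)\ge \frac{c}{\sqrt b}\,e^{-C(q-b)^2/b}\quad(|q-b|\le 3b/4),\qquad
\Pr(|Q-b|\ge v\sqrt b)\le Ce^{-cv^2}\quad(0\le v\le\sqrt b). \label{eq:chi}
\end{equation}

\subsection{Finite Groups}
Let $G\le O(d)$ be finite. Its \emph{degree} is the largest dimension of a real irreducible constituent. It is \emph{primitive} if it permutes the summands of no nontrivial orthogonal decomposition. We write $G|_U$ for its restriction to an invariant subspace $U$, and $G^\infty$ for the last term of its derived series. Let $w(G)$ be the sum of $\log|T|$ over its nonabelian composition factors $T$.

For $H\le O(b)$, the wreath product $H\wr\Sym_k$ acts on $(\R^b)^k$ by permuting the $k$ blocks and applying an element of $H$ to each. The representation of $\Sym_k$ on the zero-sum vectors of $\R^k$ is denoted $\mathrm{Std}_k$. We use the following facts.
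\begin{enumerate}
\item[(G1)] $G$ has an abelian normal subgroup of index at most $e^{Cd^2}$~\cite{Collins1}. Hence $w(G)\le Cd^2$.
\item[(G2)] A primitive permutation group on $k$ points that does not contain $\Alt_k$ has order less than $50k^{\sqrt k}$~\cite{Maroti}. A solvable permutation group on $k$ points has order at most $3^{k-1}$~\cite{Dixon}. If it is also primitive, it is affine and has order at most $k^{1+\log_2k}$.
\item[(G3)] Let $T$ be a nonabelian simple group with a nontrivial complex projective representation of dimension $e$. Then $T$ is generated by two elements~\cite{AG}, so $|\mathrm{Aut}\,T|\le|T|^2$. If $T$ is not alternating, then $\log|T|\le C\log^2e$~\cite{LS}. If $T=\Alt_k$, then $k\le Ce$. For large $k$, the only nontrivial irreducible projective representation of $\Alt_k$ of dimension at most $k^{3/2}$ is $\mathrm{Std}_k$~\cite{Schur,Rasala}.
\item[(G4)] Every finite group $G$ has a solvable subgroup of index at most $e^{w(G)}$.
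\end{enumerate}
Fact (G4) is a standard induction. Let $N$ be a minimal normal subgroup. If $N$ is abelian, lift a subgroup from $G/N$. Otherwise, let $M$ be the normalizer of a nontrivial Sylow subgroup of $N$. Then $M\ne G$ and $G=NM$, so $\log[G:M]+w(M)\le\log|N|+w(G/N)=w(G)$.

\section{Group Codes with Multiple Initial Codewords}
\label{sec:main}

\subsection{Basic Construction and Main Result}
A \emph{concentric group code} has codebook $\bigcup_{j=1}^J\cA_j$. Each subcodebook $\cA_j=G_jy_j$ is the orbit of an initial codeword $y_j\in\R^n$ under a finite group $G_j\le O(n)$. The groups may differ. The concentric permutation codes of~\cite{NVG} arise when every $G_j$ is $\Sym_n$, or every $G_j$ is $\{\pm1\}\wr\Sym_n$.

As in~\cite{NVG}, the rate under fixed-rate coding is $n^{-1}\log\sum_j|\cA_j|$. Under two-stage variable-rate coding it is
\begin{equation}
n^{-1}\Big[\mathsf H(p)+\sum\nolimits_jp_j\log|\cA_j|\Big], \label{eq:rate}
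\end{equation}
where $p_j$ is the probability that the encoder selects $\cA_j$ and $\mathsf H$ denotes entropy. The second rate never exceeds the first. Let $\Delta(n,J)$ be the infimum of the \emph{excess distortion} $n^{-1}E\|X-\hat X\|^2-D$ over codes with at most $J$ initial codewords and fixed rate at most $R$.

\begin{thm}\label{thm:main}
For every $R>0$ there are $c,C,\delta_0>0$ with the following property. Let $n$ be large, let $1\le J\le e^{\delta_0n}$, and put
\[
t=\max\left\{\frac{\sqrt{\log n}}{n}\,\log J,\ \frac1{\sqrt{\log n}}\right\}.
\]
Then
\begin{align}
\frac{c\log(2/t)}{\log n}&\le\Delta(n,J)\le\frac{C\log(2/t)}{\log n} &&\text{if } t\le1,\\
\frac{c\,e^{-Ct^2}}{\log n}&\le\Delta(n,J)\le\frac{Ce^{-ct^2}}{\log n} &&\text{if } t\ge1.
\end{align}
The lower bounds also hold when only the variable rate (\ref{eq:rate}) is required to be at most $R$. The upper bounds are attained with one common group of coordinate permutations.
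\end{thm}

In particular, $\Delta(n,J)=\Theta(\log\log n/\log n)$ if $\log J\le n/(\log n)^{1/2+\epsilon}$ for a fixed $\epsilon>0$.

\subsection{Reduction of the Converse to One Orbit}
For $x,y\in\R^d$, let
\[
\Lambda(x,y)=D^{-d/2}\exp\left(\frac{\|x\|^2}{2}-\frac{\|x-y\|^2}{2D}\right).
\]
This is the density of $\cN(y,DI)$ with respect to $\gamma$. For a finite set $\cA$ and $0\le\lambda\le1$, write $\theta=1-\lambda$ and define
\[
W_\cA(x)=\frac1{|\cA|}\max_{y\in\cA}\Lambda(x,y),\qquad \Psi_\lambda(\cA)=-\log E\big[W_\cA(X)^\theta\big].
\]
Fractional moments of this kind are familiar from Arimoto's converse~\cite{Arimoto}. Also define
\[
\omega(u)=\begin{cases}u\sqrt{1+\log(1/u)},&0<u\le1,\\ 1+\log u,&u\ge1,\end{cases}
\qquad h(b,\lambda)=\min\left\{\lambda,\ \frac{\omega(\lambda\sqrt b)}{b}\right\}.
\]
The function $\omega(u)$ increases and $\omega(u)/u$ decreases. Hence, for $b\ge1$, $h(b,\lambda)$ is nonincreasing in $b$, while $b\,h(b,\lambda)$ is nondecreasing and at least $\lambda$.

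\begin{thm}\label{thm:orbit}
There is $c_*>0$, depending only on $R$, such that for large $n$, every orbit $\cA$ of a finite subgroup of $O(n)$ satisfies
\[
\Psi_\lambda(\cA)\ge c_*\,n\,h(\log n,\lambda),\qquad 0<\lambda\le1/2.
\]
\end{thm}

Theorem~\ref{thm:orbit} is proved in Section~\ref{sec:converse}.

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Consider a code with variable rate at most $R$ and excess distortion $\Delta$. Let $\hat\jmath$ be the selected subcodebook. The definitions give
\[
nR-\frac{n\Delta}{2D}=E\log\Lambda(X,\hat X)\le\sum_jp_j\log|\cA_j|+E\log W_{\cA_{\hat\jmath}}(X).
\]
By Jensen's inequality,
\[
\theta E\log W_{\cA_{\hat\jmath}}(X)-\mathsf H(p)=E\log\big(p_{\hat\jmath}W_{\cA_{\hat\jmath}}(X)^\theta\big)\le\log\sum_jp_jE\big[W_{\cA_j}^\theta\big]\le-\min_j\Psi_\lambda(\cA_j).
\]
Combining these with the rate constraint,
\begin{equation}
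n\Delta\ge\frac{2D}{\theta}\Big(\min_j\Psi_\lambda(\cA_j)-\lambda\log J\Big). \label{eq:conv}
\end{equation}
Put $\ell=\log n$ and $\lambda=u/\sqrt\ell$. For $0<u\le\sqrt\ell/2$, Theorem~\ref{thm:orbit} gives
\[
\ell\Delta\ge\frac{2D}{\theta}\Big[c_*\min\{u\sqrt\ell,\,\omega(u)\}-ut\Big].
\]
If $t$ is below a small constant $t_0$, take $u=1/(2t)$. The bracket is then at least $(c_*/2)\log(2/t)$. If $t\ge t_0$, take $u=\exp(-(2t/c_*)^2)$. Provided $\delta_0\le c_*/2$, both terms in the minimum are at least $2tu/c_*$, so the bracket is at least $t_0u$.
\end{IEEEproof}

\section{Design with Block Permutations}
\label{sec:design}
This section proves the upper bounds in Theorem~\ref{thm:main}. Throughout, $\ell=\log n$ and $b=\lfloor\ell/(8R)\rfloor$, so that $e^{bR}\le n^{1/8}$.

\subsection{One Initial Codeword}
Apply the code of (\ref{eq:sph}), with $K\le e^{bR}$ codewords, to each of $k=\lfloor n/b\rfloor$ blocks. Reproduce the remaining components by zero. Form an initial codeword from $k$ of the short codewords, with multiplicities that differ by at most one from their expected numbers of uses. Its orbit under block permutations has at most $K^k\le e^{nR}$ points.

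The blockwise output can be moved into this orbit by changing at most $\sqrt{kK}+K$ blocks on average. Each change has squared norm at most $4b$, so the root mean square error grows by at most $n^{1/3}$. Therefore $\Delta(n,1)\le C\log\ell/\ell$. This proves the upper bound whenever $t\le\ell^{-1/4}$.

\subsection{A Test Channel with Confined Information Density}
With many initial codewords, we let the permutation carry most of the rate and the choice of orbit carry the rest. Little is lost if the permutation can almost be inferred from the source vector and the orbit. To arrange this, we confine the information density of a block to a window. Let $\Lambda'$ denote $\Lambda$ with $D$ replaced by $D'=e^{-2R'}$.

\begin{lem}\label{lem:test}
Let $b$ be large, let $1\le\eta\le b\min\{R/8,1\}$, and put $v=\eta/\sqrt b$. There are a rate $R'$, a Gaussian law $\nu$, and random vectors $X\sim\gamma$ and $Y$ in $\R^b$ with the following properties. Put $\iota=\log\Lambda'(X,Y)$. The conditional law of $Y$ given $X$ has a density with respect to $\nu$ whose value at $Y$ is $e^{\iota+\xi}$, with $\xi\ge0$. Moreover,
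\[
E\iota=bR,\qquad E\|X-Y\|^2\le bD,\qquad E[\iota^2+\xi^2]\le Cb^2,
\]
and
\[
\rho:=E\xi+E\log\big(1+e^{bR-3\eta-\iota}\big)\le
\begin{cases}C\log(2/v),&v\le1,\\ Ce^{-cv^2},&v\ge1.\end{cases}
\]
\end{lem}

\begin{IEEEproof}
Let $|R'-R|\le\eta/b$. Start from the channel $Y=(1-D')X+\sqrt{D'(1-D')}\,Z$, with $Z$ independent of $X$. It has density $\Lambda'$ with respect to $\nu=\cN(0,(1-D')I)$. Let $Z_1$ be the component of $Z$ along $X$, and let $Q=\|Z\|^2-Z_1^2$. Then
\[
\iota-bR'=\tfrac12(1-D')(T-Q),\qquad T=\|X\|^2-Z_1^2+2\sqrt{D'/(1-D')}\,\|X\|Z_1.
\]
Here $Q$ is $\chi^2$ with $b-1$ degrees of freedom and is independent of $(X,Z_1)$. The variable $T$ obeys the tail bound in (\ref{eq:chi}), and $E(T-b)^4\le Cb^2$.

Modify the channel as follows. On the event $\mathcal E=\{|T-b|\le b/2\}$, draw $Q$ conditioned on $|Q-T|\le\eta$. Let $e^{-\xi}$ be the probability of that condition given $T$. Off $\mathcal E$, change nothing and put $\xi=0$. The new channel has the stated density.

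On $\mathcal E$ we have $|\iota-bR'|\le\eta/2$, and $\Pr(\mathcal E^c)\le Ce^{-cb}$. Hence $|E\iota-bR'|\le\eta$. Since $E\iota$ is continuous in $R'$, some admissible $R'$ gives $E\iota=bR$. For this $R'$, the definition of $\Lambda'$ gives
\[
E\|X-Y\|^2=bD'\big(1+2(R'-R)\big)\le bD'e^{2(R'-R)}=bD.
\]

The second term of $\rho$ is at most $e^{-\eta}+Ce^{-cb}\le Ce^{-cv^2}$. By the density bound in (\ref{eq:chi}),
\[
\xi\le\max\{0,\log(1/v)\}+C+C(T-b)^2/b.
\]
This gives the second moment bound and settles the case of bounded $v$. For large $v$, the tail bound for $Q$ gives $\xi\le Ce^{-cv^2}$ whenever $|T-b|\le\eta/2$. The complementary event has probability at most $Ce^{-cv^2}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

\subsection{Many Initial Codewords}
Suppose $t>\ell^{-1/4}$ and $\delta_0\le\min\{R/2,1\}$. Apply Lemma~\ref{lem:test} with $\eta=b\log J/(4n)$. Then $v$ is within constant factors of $t$, $\eta\ge c\ell^{1/4}$, and $\rho\le C\log\ell$.

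Put $k=\lfloor e^{bR-3\eta}\rfloor$. Let $(\mathbf X,\mathbf Y)$ consist of $k$ independent pairs $(X_i,Y_i)$ from the lemma, and let $\mathcal O$ be the orbit of $\mathbf Y$ under block permutations. Given $\mathcal O$, the vector $\mathbf Y$ is uniform on $k!$ points. The weights
\[
\prod_{i=1}^k\frac{\Lambda'(X_i,y_i)}{\sum_l\Lambda'(X_l,y_i)},\qquad y\in\mathcal O,
\]
sum to at most one. Since $E\Lambda'(X_l,y)=1$ for each fixed $y$, the inequalities of Gibbs and Jensen give $\mathsf H(\mathbf Y|\mathbf X,\mathcal O)\le kE\log(1+ke^{-\iota})$. The mutual information satisfies $\mathsf I(\mathbf X;\mathbf Y)\le kE[\iota+\xi]$. Therefore
\begin{equation}
I_0:=\mathsf I(\mathbf X;\mathcal O)=\mathsf I(\mathbf X;\mathbf Y)-\log k!+\mathsf H(\mathbf Y|\mathbf X,\mathcal O)\le k(bR+\rho)-\log k!\le k(3\eta+\rho+2). \label{eq:I0}
\end{equation}

The information density $\iota_0$ of $(\mathbf X,\mathcal O)$ equals $\sum_i(\iota_i+\xi_i)$ minus two terms. These are the log-density of $\mathbf Y$ with respect to $\nu^k$ and the conditional information density of $(\mathbf X,\mathbf Y)$ given $\mathcal O$. Each of these two terms, and $\iota_0$ itself, is a log-likelihood ratio, so it falls below $-s$ with probability at most $e^{-s}$. Hence $E\iota_0^2\le C(kb)^2$.

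Now take
\[
m=\left\lfloor\frac{nR-1}{k(bR+\rho)}\right\rfloor,\qquad n'=mkb,\qquad J'=\lceil e^{mI_0}\rceil.
\]
Draw $J'$ independent initial codewords in $\R^{n'}$, each made of $m$ independent copies of $\mathbf Y$. Take their orbits under $(\Sym_k)^m$. By (\ref{eq:I0}), $J'(k!)^m\le e^{nR}$ and
\[
\log J'\le1+(n/b)(3\eta+\rho+2)\le\log J.
\]

Let $P$ be the average, over the $J'$ orbits, of the conditional law of the source given the orbit under the test channel. We use the usual resolvability bound~\cite{Hayashi}. Let $\iota_0^{(m)}$ be a sum of $m$ independent copies of $\iota_0$. Applying Jensen's inequality to the $J'-1$ orbits that did not generate the sample gives
\[
E\,\mathrm{KL}(P\|\gamma)\le E\log\big(1+e^{\iota_0^{(m)}}/J'\big)\le\log2+Ckb\sqrt m\le n^{3/4}.
\]
Under $P$, the squared distance to the codebook has mean at most $n'D$, averaged over codebooks. By Talagrand's inequality~\cite{Talagrand}, $P$ and $\gamma$ can be coupled with mean squared distance at most $2\,\mathrm{KL}(P\|\gamma)$. So some codebook has root mean square error at most $\sqrt{n'D}+\sqrt{2n^{3/4}}$ under $\gamma$.

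Reproduce the remaining $n-n'\le n\rho/(bR)+Ckb$ components by zero. Then
\[
\Delta(n,J)\le\rho/(bR)+Cn^{-1/8}.
\]
Since $t^2\le\ell$, the last term is at most $Ce^{-t^2/16}/\ell$. The bounds on $\rho$ now give the upper bounds in Theorem~\ref{thm:main}.

\section{Limits for Arbitrary Groups}
\label{sec:converse}
We first prove Theorem~\ref{thm:orbit}'s counterparts for wreath products and for groups of small degree. We then split an arbitrary group into parts that resemble wreath products and a remainder of much smaller degree. Three rounds of splitting suffice. Throughout, $\lambda\le1/2$.

\subsection{A Functional That Splits over Subspaces}
A group can couple different invariant subspaces, as a linear code couples its coordinates. The following variant of $\Psi_\lambda$ averages out all couplings that arise from solvable quotients. For a finite group $G\le O(d)$, put
\[
F_{G,y}(x)=\frac1{|G|}\sum_{g\in G}W_{G^\infty y}(gx),\qquad\Phi_\lambda(G,y)=-\log E\big[F_{G,y}(X)^\theta\big].
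\]

\begin{lem}\label{lem:rules}
\begin{enumerate}
\item[(a)] $\Psi_\lambda(Gy)\ge\Phi_\lambda(G,y)\ge0$. If $\lambda'\le\lambda$, then $\Phi_\lambda\ge\Phi_{\lambda'}/2$ and $\lambda\Phi_{\lambda'}\ge\lambda'\Phi_\lambda$. The same two comparisons hold for $\Psi$.
\item[(b)] If $G_0\le G$, then $\Phi_\lambda(G,y)\ge\Phi_\lambda(G_0,y)-\lambda\log[G:G_0]$.
\item[(c)] Let finite groups $G_i$ act on the summands of an orthogonal decomposition. If $G\le\prod_iG_i$ and $G^\infty=\prod_iG_i^\infty$, then $\Phi_\lambda(G,y)\ge\sum_i\Phi_\lambda(G_i,y_i)$.
\item[(d)] For any $G$-invariant statistic, $e^{-\Phi_{1/2}(G,y)}$ is at most the Bhattacharyya coefficient of its laws under $\gamma$ and $\cN(y,DI)$. In particular, an invariant test with both error probabilities at most $\epsilon$ gives $e^{-\Phi_{1/2}}\le2\sqrt\epsilon$. If $\|y\|^2\ge9d$, then $\Phi_\lambda\ge\lambda d$.
\item[(e)] $\Phi_0(G,y)=\Psi_0(G^\infty y)$. Suppose an orbit $\cA\ni y$ has $s$ points $z$ for which the vectors $z-y$ are nonzero, pairwise orthogonal, and of length at most $L$. Then $\Psi_0(\cA)\ge cs\,e^{-CL^2}$.
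\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $\cA'$ be a nonempty subset of an orbit $\cA$ of a group $\Gamma$. A uniformly random $g\in\Gamma$ maps a maximizer of $\Lambda(x,\cdot)$ on $\cA$ into $\cA'$ with probability $|\cA'|/|\cA|$. Hence
\begin{equation}
W_\cA(x)\le|\Gamma|^{-1}\sum\nolimits_{g\in\Gamma}W_{\cA'}(gx). \label{eq:avg}
\end{equation}

(a) Inequality (\ref{eq:avg}) gives $W_{Gy}\le F_{G,y}$. Both functionals are concave in $\lambda\in[0,1]$, nonnegative at $0$, and zero at $1$.

(b) By (\ref{eq:avg}) with $\Gamma=G^\infty$, $F_{G,y}$ is at most an average of $[G:G_0]$ rotated copies of $F_{G_0,y}$. Now use the subadditivity of $s\mapsto s^\theta$.

(c) Averaging $F_{G,y}$ over $\prod_iG_i$ gives $\prod_iF_{G_i,y_i}(x_i)$. By Jensen's inequality, this averaging cannot decrease the $\theta$th moment.

(d) $F_{G,y}$ is at most the density, with respect to $\gamma$, of the $G$-symmetrization of $\cN(y,DI)$. Passing to a statistic cannot decrease a Bhattacharyya coefficient. The Cauchy--Schwarz inequality with weight $e^{\|x\|^2/4}$ gives $e^{-\Phi_{1/2}}\le2^{d/4}e^{-\|y\|^2/12}$. If $\|y\|^2\ge9d$, then $\Phi_{1/2}\ge d/2$, and (a) applies.

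(e) The first claim follows from the rotation invariance of $\gamma$. The mean $EW_\cA$ is the probability that $y$ is the point of $\cA$ nearest to $y+\sqrt DZ$. The $s$ points give independent half-space events, each of probability at least $ce^{-CL^2}$, on which this fails.
\end{IEEEproof}

\subsection{Wreath Products}
The next proposition shows that permuting blocks cannot remove the loss due to the finite length of one block.

\begin{prop}\label{prop:wreath}
Let $k$ be large and let $H\le O(b)$ be finite. Every orbit $\cA$ of $H\wr\Sym_k$ satisfies $\Psi_\lambda(\cA)\ge c\,kb\,h(b,\lambda)$.
\end{prop}

\begin{IEEEproof}
Fix $y=(y_1,\ldots,y_k)\in\cA$. Let $k_i$ be the number of blocks of $y$ that lie in $Hy_i$, and let $\mu_i=k_i/(k|Hy_i|)$. This is the probability of $y_i$ when a random element of $H$ is applied to a random block of $y$. Drawing $k$ times independently gives each point of $\cA$ probability $\prod_i\mu_i$, so $|\cA|\prod_i\mu_i\le1$.

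For a set $S$ of $s$ indices, let $\cA_S$ be the orbit of $y_S=(y_i)_{i\in S}$ under $H\wr\Sym_s$. A multinomial count gives
\begin{equation}
|\cA_S|\ge s!\prod_{i\in S}\frac{|Hy_i|}{k_i}=\frac{s!}{k^s}\prod_{i\in S}\mu_i^{-1}. \label{eq:AS}
\end{equation}
Write $\Lambda_i=\Lambda(X_i,y_i)$, and let $\mathcal V$ be the Voronoi region of $y$ in $\cA$. By symmetry,
\[
E[W_\cA^\theta]=|\cA|^\lambda E\big[\Lambda(X,y)^\theta1_{\mathcal V}\big]\le E\Big[1_{\mathcal V}\prod_i\mu_i^{-\lambda}\Lambda_i^\theta\Big].
\]

Fix $0<z\le1$, and split the expectation according to $S=\{i:(\mu_i\Lambda_i)^\theta\le z^2\}$. For $i\in S$, the $i$th factor is at most $z^2/\mu_i$. Also, $X\in\mathcal V$ forces $X_S$ into the Voronoi region of $y_S$ in $\cA_S$, which has probability $1/|\cA_S|$. By (\ref{eq:AS}), the blocks in $S$ contribute at most $z^{2s}k^s/s!\le z^se^{kz}$. Each other block contributes at most $z^{-2\lambda/\theta}\alpha\le z^{-4\lambda}\alpha$, where
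\[
\alpha=\sup_{y'\in\R^b,\ a>0}E\Big[\Lambda(X,y')\big(\Lambda(X,y')/a\big)^{-\lambda}1\{\Lambda(X,y')>a\}\Big].
\]
Summing over $S$,
\begin{equation}
E[W_\cA^\theta]\le\big[e^z(z+z^{-4\lambda}\alpha)\big]^k. \label{eq:key}
\end{equation}

\emph{Large $b$.} Put $u=\lambda\sqrt b$ and $\kappa=(1-D)/2$. Under $\cN(y',DI)$, the variable $\log\Lambda(\cdot,y')$ is the sum of $-\kappa Q$ and an independent function of the coordinate along $y'$, with $Q$ as in (\ref{eq:chi}). Thus
\[
\alpha\le\sup_qE\big[e^{-\lambda\kappa(q-Q)}1\{Q<q\}\big].
\]
The upper bound on $f_Q$ gives $\alpha\le C/u$. If $u$ exceeds a large constant $u_1$, taking $z=u^{-1/3}$ in (\ref{eq:key}) gives $\Psi_\lambda\ge(k/6)\log u$.

Next suppose $e^{-c_1b}\le u\le u_0$, with small constants $c_1$ and $u_0$. By (\ref{eq:chi}), $\Pr(Q\ge b+v\sqrt b)\ge ce^{-C_1v^2}$ for $1\le v\le\sqrt b/2$. Take $v^2=\log(1/u)/(2C_1)$, which lies in this range. If $q\le b+v\sqrt b$, the last expectation is at most $1-c\sqrt u$. For larger $q$, the event $Q\le b$ shows that it is at most $1-(1-e^{-\kappa uv})/2$. Hence $1-\alpha\ge c_2u\sqrt{\log(1/u)}$, with $c_2$ independent of $c_1$ and $u_0$. Taking $z=u$ in (\ref{eq:key}),
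\[
\Psi_\lambda/k\ge1-\alpha-2u-4\lambda\log(1/u)\ge(c_2-4\sqrt{c_1})\,u\sqrt{\log(1/u)}-2u\ge c\,\omega(u).
\]
Lemma~\ref{lem:rules}(a) covers the remaining values of $u$. It gives $\Psi_\lambda\ge ck$ for $u_0\le u\le u_1$, and $\Psi_\lambda\ge ckb\lambda$ for $u<e^{-c_1b}$.

\emph{Bounded $b$.} By Lemma~\ref{lem:rules}(a), it suffices to show $\Psi_{1/2}\ge ck$. By Lemma~\ref{lem:rules}(d), we may assume $\|y\|^2<9kb$. Since $D<1$, there is $\epsilon>0$ such that every $\cN(y',DI)$ is at total variation distance at least $4\epsilon$ from $\gamma$. Call block $i$ \emph{light} if $\|y_i\|^2\le18b/\epsilon$. All but $\epsilon k/2$ blocks are light.

Take a maximal family of disjoint pairs of light blocks such that each pair is moved by some element of $H\wr\Sym_2$. If there are at least $\epsilon k/4$ pairs, Lemma~\ref{lem:rules}(a),(e) gives $\Psi_{1/2}\ge ck$. Otherwise, at least $(1-\epsilon)k$ blocks equal a single $H$-fixed vector $y'$. Consider the fraction of blocks $x_i$ with $\Lambda(x_i,y')\ge1$. This statistic is invariant, and its means under $\gamma$ and $\cN(y,DI)$ differ by at least $3\epsilon$. Hoeffding's inequality and Lemma~\ref{lem:rules}(d) give $\Psi_{1/2}\ge ck$.
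\end{IEEEproof}

The parts of a general group are only close to wreath products. Say that a finite group $G$ acting on $U$ has \emph{type} $(k,b)$ if its action extends to a space $(\R^b)^k\supseteq U$, in which $U$ has codimension at most $b$, so that for some finite $H\le O(b)$ and $\Gamma=H\wr\Sym_k$:
\begin{enumerate}
\item[(T1)] $G^\infty\le\Gamma$ and $G\subseteq\Gamma\cdot\{\mathrm{diag}(a,\ldots,a):a\in O(b)\}$;
\item[(T2)] $\Gamma=\Gamma_{ij}G^\infty$ for all $i\ne j$, where $\Gamma_{ij}=H\wr\Sym_2$ acts on blocks $i$ and $j$.
\end{enumerate}

\begin{lem}\label{lem:type}
Let $G$ have type $(k,b)$, with $k$ large and $b\le k^{1/30}$. Then $\Phi_\lambda(G,y)\ge c\,kb\,h(b,\lambda)$ for all $y\in U$ and $k^{-1/2}\le\lambda\le1/2$.
\end{lem}

\begin{IEEEproof}
Since $kb\,h(b,\lambda)\ge\sqrt k$, additive errors of order $b^2\log k$ are harmless. Passing from $U$ to $(\R^b)^k$ multiplies $F_{G,y}$ by $\Lambda(x',0)$, where $x'$ has at most $b$ components. This changes $\Phi_\lambda$ by $O(b)$, so we work in $(\R^b)^k$.

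By Lemma~\ref{lem:rules}(d), we may assume $\|y\|^2<9kb$. Put $M=|G^\infty y|$. The bound $\Lambda(x,\cdot)\le D^{-kb/2}e^{\|x\|^2/2}$ gives $E[F_{G,y}^\theta]\le(D\lambda)^{-kb/2}M^{-1/2}$. So we may also assume $\log M\le Ckb\log k$.

Let $\cA=\Gamma y$, and let $i,j$ index two blocks of $y$ with the smallest $H$-orbits. Let $S$ be the set of the other indices. By (T2), $\cA$ and $G^\infty y$ have the same projection onto the blocks in $S$. Thus $M\ge|\cA_S|\ge\max\{|Hy_i|,|Hy_j|\}^{k-2}$, and
\[
|\cA|/M\le k^2|Hy_i||Hy_j|\le k^2M^{2/(k-2)}\le k^{Cb}.
\]
By (T1), $F_{G,y}(x)\le k^{Cb}\sup_aW_\cA(ax)$, where $a\in O(b)$ acts on every block.

Take a $k^{-4}$-net of $O(b)$ in operator norm, of size at most $(3k^4)^{b^2}$. For $\|x\|\le k^2$, moving $a$ to the nearest net point changes $\log W_\cA(ax)$ by at most $k^{-4}\|x\|\|y\|/D\le1$. By the bound on $\Lambda$ above, the region $\|x\|>k^2$ contributes at most $e^{-k^3}$ to $E\sup_aW_\cA(aX)^\theta$. Hence
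\[
E[F_{G,y}^\theta]\le k^{Cb^2}\big(e^{-\Psi_\lambda(\cA)}+e^{-k^3}\big),
\]
and Proposition~\ref{prop:wreath} finishes the proof.
\end{IEEEproof}

\subsection{Solvable Groups and Groups of Small Degree}

\begin{prop}\label{prop:solv}
There is $c_0\in(0,1)$ such that $\Phi_\lambda(G,y)\ge2c_0\lambda d$ for every finite solvable $G\le O(d)$ and every $y$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:solv}.
\end{IEEEproof}

Propositions~\ref{prop:wreath} and~\ref{prop:solv} can be inserted directly in (\ref{eq:conv}), with $\lambda=1/2$. For large $n$, they show that concentric permutation codes, and codes whose groups are all solvable, have excess distortion at least $c$ whenever $J\le e^{cn}$.

\begin{lem}\label{lem:small}
If $G\le O(d)$ has degree at most $m$ and $\lambda\le\exp(-Cm^4)$, then $\Phi_\lambda(G,y)\ge c_0\lambda d$.
\end{lem}

\begin{IEEEproof}
The function $F_{G,y}$ depends only on the action of $G$ on $Gy$. We may therefore let $G$ act trivially on the orthogonal complement of the span of $Gy$. Then no nontrivial normal subgroup fixes $y$. By Lemma~\ref{lem:rules}(d), assume $\|y\|^2<9d$. If $w(G)\le c_0d$, the claim follows from (G4), Lemma~\ref{lem:rules}(b), and Proposition~\ref{prop:solv}. So assume $w(G)>c_0d$.

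Decompose $\R^d$ into irreducible subspaces $V_i$. By (G1), $w(G|_{V_i})\le q:=Cm^2$. Fix a chief series of $G$, and let $s$ be its number of nonabelian factors. For each such factor $A/A_-$, choose a normal subgroup $N$ of $G$ that is minimal subject to $NA_-=A$. Then $N$ is perfect, so $N\le G^\infty$.

Suppose $N$ acts nontrivially on $V_i$, and let $K$ be the kernel of $G$ on $V_i$. Minimality gives $N\cap K\le A_-$, so $K$ centralizes $A/A_-$. This factor has trivial center, so $A\cap K\le A_-$ and $AK/A_-K\cong A/A_-$. The factor thus survives in $G|_{V_i}$. It follows that each $V_i$ is moved by at most $q$ of the subgroups $N$. It also follows that $\log|A/A_-|\le q$, whence $s\ge c_0d/q$.

Let $V_N$ be the sum of the $V_i$ moved by $N$, and let $y_N$ be the projection of $y$ onto $V_N$. Then $\sum_N(\dim V_N+\|y_N\|^2)\le10qd$. So at least $s/2$ of the subgroups satisfy $\dim V_N+\|y_N\|^2\le Cq^2$. Each of these shares a summand $V_i$ with at most $Cq^3$ others. We can therefore select $cd/q^4$ of them with pairwise orthogonal spaces $V_N$.

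Each selected $N$ moves $y$ by a nonzero vector in $V_N$ of length at most $Cq$. Lemma~\ref{lem:rules}(a),(e) gives $\Phi_\lambda\ge\Phi_0/2\ge d\exp(-Cm^4)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:orbit}}

\begin{prop}\label{prop:split}
Let $B$ be large, let $m\ge2$, and let $G\le O(d)$ be finite of degree at most $m$. There are a subgroup $G_0$ with $\log[G:G_0]\le Cd(\log m)^2/B$ and a $G_0$-invariant orthogonal decomposition $\R^d=U_0\oplus U_1\oplus\cdots\oplus U_s$ such that:
\begin{enumerate}
\item $G_0|_{U_0}$ has degree at most $B^{31}$;
\item for $j\ge1$, $G_0|_{U_j}$ has type $(k_j,b_j)$, with $b_j\le B$ and $B^{30}\le k_j\le m+1$;
\item $G_0^\infty=\prod_{j\ge0}(G_0|_{U_j})^\infty$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:split}.
\end{IEEEproof}

Let $f(m,\lambda)$ be the infimum of $\Phi_\lambda(G,y)/d$ over all $d$, all finite $G\le O(d)$ of degree at most $m$, and all $y$. In this subsection, $\ell=\log m$ and $m_*=\ell^{124}$.

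\begin{lem}\label{lem:rec}
Let $0<a\le1$, and let $m$ be large in terms of $a$. Suppose $f(m_*,\lambda')\ge a\lambda'$ for some $\lambda'$ with $h(\ell,\lambda)\le\lambda'\le\lambda$. Then $f(m,\lambda)\ge c\,a\,h(\ell,\lambda)$.
\end{lem}

\begin{IEEEproof}
Apply Proposition~\ref{prop:split} with $B=\ell^4$, and put $r=a/4$. For $j\ge1$, call $U_j$ \emph{dense} if $\log k_j\ge rb_j$.

Consider a dense part, of type $(k,b)$. Then $b\le2\ell/r$, so $h(b,\lambda)\ge(r/2)h(\ell,\lambda)$. If $\lambda\ge k^{-1/2}$, Lemma~\ref{lem:type} gives $\Phi_\lambda\ge c\,r\,kb\,h(\ell,\lambda)$ on this part. If $\lambda<k^{-1/2}$, the same conclusion follows from Lemma~\ref{lem:rules}(a):
\[
\Phi_\lambda\ge c\lambda\sqrt k\cdot kb\,h(b,k^{-1/2})\ge c\lambda\,kb\min\{1,\sqrt{(\log k)/b}\}\ge c\,r\lambda\,kb.
\]

Let $U'$ be the sum of $U_0$ and the parts that are not dense. Consider the subgroup of $G_0|_{U'}$ that permutes no blocks in these parts. It has degree at most $m_*$, and the logarithm of its index is at most $\sum k_j\log k_j\le2r\dim U'$. By Lemma~\ref{lem:rules}(a),(b), on $U'$ we have
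\[
\Phi_\lambda\ge\tfrac12\Phi_{\lambda'}\ge\tfrac12(a-2r)\lambda'\dim U'\ge r\,h(\ell,\lambda)\dim U'.
\]
Add these bounds using Lemma~\ref{lem:rules}(c). Returning from $G_0$ to $G$ costs at most $C\lambda d/\ell^2\le Cd\,h(\ell,\lambda)/\ell$, which is negligible for large $m$.
\end{IEEEproof}

We apply Lemma~\ref{lem:rec} three times, always with $m$ large. Note that $h(\ell,\lambda)\ge c\lambda$ whenever $\lambda\le m^{-1/250}$.
\begin{enumerate}
\item Let $\lambda\le\exp(-\ell^{500})$. Then $\lambda\le\exp(-Cm_*^4)$, so Lemma~\ref{lem:small} supplies the hypothesis with $\lambda'=\lambda$. Hence $f(m,\lambda)\ge c\lambda$.
\item Let $\lambda\le m^{-1/250}$. Then $\lambda\le\exp(-(\log m_*)^{500})$, so step 1 supplies the hypothesis with $\lambda'=\lambda$. Again $f(m,\lambda)\ge c\lambda$.
\item Let $\lambda\le1/2$, and take $\lambda'=\min\{\lambda,\ell^{-1/2}\}$. Then $\lambda'\le m_*^{-1/250}$, so step 2 applies to $f(m_*,\lambda')$. Also $\lambda'\ge h(\ell,\lambda)$, because $\omega(u)\le\max\{1,u\}$. Hence $f(m,\lambda)\ge c\,h(\ell,\lambda)$.
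\end{enumerate}
Taking $m=d=n$ and using Lemma~\ref{lem:rules}(a) proves Theorem~\ref{thm:orbit}.

\section{Conclusions}
\label{sec:concl}
For the Gaussian source at a fixed rate, changing the group removes the asymptotic gap of permutation coding. Permutations of blocks of logarithmic length already achieve the best order available to a single orbit of any finite group. Polynomial convergence is possible exactly when a positive fraction of the rate is spent on choosing the initial codeword. We have not determined the constants in Theorem~\ref{thm:main}, and the proof of Proposition~\ref{prop:solv} gives no explicit value for $c_0$. The leading coefficient of $\log\log n/\log n$ remains open.

\appendices
\section{Proof of Proposition~\ref{prop:split}}
\label{app:split}
Call an irreducible representation of $G$ of dimension greater than $B^{10}$ a \emph{giant} if, for some $b\le B$ and some homomorphism $\pi:G\to\Sym_k$ with $\pi(G)\supseteq\Alt_k$, one of the following holds:
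\begin{itemize}
\item the space is an orthogonal sum of $k$ blocks of dimension $b$, permuted according to $\pi$;
\item the space is $\mathrm{Std}_k\otimes\R^b$, with $G$ acting through $\pi$ on the first factor and orthogonally on the second.
\end{itemize}
In both cases $k>B^9$, and $\ker\pi$ acts with degree at most $B$.

\begin{lem}\label{lem:prim}
Let $G\le O(d)$ be finite and primitive, $d\ge2$, and let $A$ be a maximal abelian normal subgroup. If $G$ is solvable, then $\log[G:A]\le C\log^2d$. For any such $G$ with $d>B^{10}$, either $\log[G:A]\le Cd(\log d)/B$ or the representation is a giant.
\end{lem}

\begin{IEEEproof}
This is the usual analysis of primitive linear groups~\cite{Collins2}, carried out over $\R$. Every normal subgroup acts isotypically. So $A$ spans a copy of $\R$ or $\mathbb C$, and its centralizer $M$ has index at most two. In particular, $A$ is cyclic.

Write the socle of $M/A$ as $N/A=N_0/A\times T_1\times\cdots\times T_r$, with $N_0/A$ abelian and each $T_i$ nonabelian simple. By the maximality of $A$, both $N$ and $N_0$ have center $A$. The centralizer of $N$ in $M$ is also $A$, since otherwise its image in $M/A$ would meet the socle nontrivially. Thus $M/A$ embeds in the group of automorphisms of $N$ that fix $A$ pointwise.

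The group $N$ is a central product of $N_0$ and quasisimple covers $\tilde T_i$ of the $T_i$. A complex irreducible constituent of its action is faithful. It is a tensor product of representations of dimensions $e_0,\ldots,e_r$, where $\prod_ie_i\le d$, $e_0^2=|N_0/A|$, and $e_i\ge2$ for $i\ge1$.

An automorphism fixing $A$ pointwise is determined by its actions on $N_0$ and on $\prod_iT_i$. The first has at most $|\mathrm{Aut}(N_0/A)|\,|\mathrm{Hom}(N_0/A,A)|\le e^{C\log^2d}$ possibilities. The second has at most $r!\prod_i|T_i|^2$. Let $k$ be the largest integer for which some $T_i$ is $\Alt_k$, with $k=0$ if there is none. By (G3),
\[
\log[G:A]\le C(k+\log d)\log d.
\]
This proves the solvable case, and also the general case if $k\le1+d/B$.

Otherwise $k>d^{9/10}$. Then only one $T_i$ is $\Alt_k$, so $\tilde T_i$ is normal in $G$. By (G3), $\tilde T_i=\Alt_k$, and the space is $\mathrm{Std}_k\otimes\R^b$ with $b=d/(k-1)<B$. Conjugation defines $\pi:G\to\mathrm{Aut}(\Alt_k)=\Sym_k$. By Schur's lemma, each $g$ is the tensor product of $\pi(g)$ with an element of $O(b)$.
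\end{IEEEproof}

\emph{Step 1: Splitting constituents.}
Suppose an irreducible constituent has dimension $d_i>B^{10}$ and is not a giant. Then some subgroup of index at most $\exp(Cd_i(\log m)/B)$ splits it into constituents of dimension at most $d_i/2$. If the action is primitive, use the preimage of $A$ from Lemma~\ref{lem:prim}. Otherwise, choose $k\ge2$ orthogonal blocks that are permuted primitively, and use the kernel of this permutation action. If the image does not contain $\Alt_k$, (G2) bounds the index. If it does, then $k<d_i/B$ and the index is at most $k!$.

Next, suppose several giants have the same $k$ and the same $\ker\pi$, and their values of $b$ sum to more than $B$. Passing to $\ker\pi$ splits each of them into constituents of dimension at most $B$. The logarithm of the index is at most $C(\log m)/B$ times their total dimension.

Perform these two operations as long as possible, refining the irreducible decomposition each time. The potential $\sum_id_i\log d_i$ starts at no more than $d\log m$. In each operation, the logarithm of the index is at most $C(\log m)/B$ times the decrease of the potential. The total is therefore at most $Cd(\log m)^2/B$. Rename the final subgroup $G$.

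Group the giants with $k\ge B^{30}$ according to $\ker\pi$, and let $U_1,\ldots,U_s$ be the sums of the classes. Let $U_0$ be the sum of the other constituents; each has dimension at most $B^{31}$. Within a class, the maps $\pi$ agree after relabeling, because $\mathrm{Aut}(\Alt_k)=\Sym_k$. Call the common map $\pi_j$. Enlarging each $\mathrm{Std}_k$ to $\R^k$ embeds $U_j$ in $(\R^{b_j})^{k_j}$, with $b_j\le B$ and codimension at most $b_j$. The blocks are permuted according to $\pi_j$, and the enlarged action has the same kernel as the action on $U_j$.

\emph{Step 2: A normal subgroup supported on $U_j$.}
Let $L_j$ be minimal among the normal subgroups of $G$ with $\pi_j(L_j)=\Alt_{k_j}$. It is perfect. Let $V'$ be a constituent outside $U_j$, with kernel $K$. We claim that $\pi_j(K)\ne1$.

Otherwise $\Alt_{k_j}$ is a composition factor of $G|_{V'}$. By (G1), $\dim V'>B^{10}$, so $V'$ is a giant, with some map $\pi'$. The group $\ker\pi'$ acts on $V'$ with degree at most $B$. By (G1), $\ker\pi'/K$ has no composition factor $\Alt_{k_j}$. So the normal subgroup $\pi_j(\ker\pi')$ of $\pi_j(G)$ is trivial, and $\pi_j(G)$ is a quotient of $\pi'(G)$. This forces $\ker\pi'=\ker\pi_j$, which places $V'$ in $U_j$, a contradiction.

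It follows that $\pi_j([L_j,K])=\Alt_{k_j}$. By minimality, $L_j=[L_j,K]\le K$. Thus $L_j$ acts trivially outside $U_j$.

\emph{Step 3: Local $3$-cycles.}
Fix $j$, drop the subscript, and regard $G$ and $L$ as acting on $(\R^b)^k$. Let $\cT$ be the set of elements of $L$ that permute three blocks cyclically and act as the identity on all other blocks.

Let $S$ be a set of $\lfloor k/2\rfloor$ blocks, and let $L_S$ be a minimal subgroup of $L$ with $\pi(L_S)=\Alt(S)$. Every proper normal subgroup of $L_S$ lies in $\ker\pi$. So every nontrivial quotient of $L_S$ maps onto $\Alt(S)$. By (G1), $L_S$ acts as the identity on each block outside $S$.

Take two such sets $S$ and $S'$ with exactly one block in common. Choose $g\in L_S$ and $g'\in L_{S'}$ that both send this block elsewhere. As in Bochert's argument~\cite[Sec.~3.3]{DM}, their commutator belongs to $\cT$. Since $\cT$ is invariant under conjugation by $G$, it contains a lift of every $3$-cycle. By the minimality of $L$, it generates $L$.

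For $i\ne i'$, consider the elements of $\cT$ that send block $i$ to block $i'$, and let $E_{ii'}$ be the set of their restrictions to block $i$. A given restriction can be realized with any choice of third block: conjugate by an element of $\cT$ that leaves blocks $i$ and $i'$ alone. Clearly $E_{i'i}=E_{ii'}^{-1}$. Also, $E_{i'i''}E_{ii'}\subseteq E_{ii''}$ for distinct $i,i',i''$. To see this, conjugate an element sending $i$ to $i'$ by one that sends $i'$ to $i''$ and leaves $i$ alone.

Identify each block $i\ge2$ with block $1$ by a member of $E_{1i}$. Then every $E_{ii'}$ contains the identity. The inclusions now show that all the $E_{ii'}$ equal one finite group $H\le O(b)$. Hence $L\le\Gamma=H\wr\Sym_k$.

Let $g\in G$ have restrictions $g_1,\ldots,g_k$ to the blocks. The invariance of $\cT$ gives $g_{i'}Hg_i^{-1}=H$ for $i\ne i'$. So all the $g_i$ lie in $Hg_1$, and $g_1$ normalizes $H$. Thus $g\in\Gamma\,\mathrm{diag}(g_1,\ldots,g_1)$.

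Finally, any element of $\Gamma$ can be matched by an element of $L$ on any $k-2$ prescribed blocks. Treat those blocks one at a time. At each stage, at least three positions are not yet settled. One or two elements of $\cT$ supported on those positions send the next block to its target, with any prescribed element of $H$. Therefore $\Gamma=L\Gamma_{ii'}$, and taking inverses gives $\Gamma=\Gamma_{ii'}L$. We have proved (T1) and (T2) with $L$ in place of $G^\infty$.

\emph{Step 4: Making the quotient solvable.}
In the setting of Step 3, $g\mapsto Hg_1$ is a homomorphism with kernel $G\cap\Gamma$. Its image is a quotient of a finite subgroup of $O(b)$. Moreover, $(G\cap\Gamma)/L$ is a quotient of $G\cap\Gamma_{12}\le O(2b)$. By (G1), $w(G/L)\le Cb^2$. By (G4), some subgroup of index at most $e^{Cb^2}$ contains $L$ and is solvable modulo $L$.

Return to the action on $\R^d$, and let $G_0$ be the intersection over $j$ of the preimages of these subgroups. The logarithm of the additional index is at most $C\sum_jb_j^2\le Cd/B$. By Step 2, $G_0$ contains every $L_j$. Hence $(G_0|_{U_j})^\infty=L_j$, which proves item 2 of the proposition. The group $G_0^\infty$ lies in $(G_0|_{U_0})^\infty\times\prod_jL_j$, contains $\prod_jL_j$, and projects onto the first factor. It therefore equals the whole product, which proves item 3.

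\section{Proof of Proposition~\ref{prop:solv}}
\label{app:solv}
All finite groups in this appendix are solvable, so Lemma~\ref{lem:rules}(c) applies to every invariant decomposition. Put $\beta(G)=\inf_y\Phi_{1/2}(G,y)$. By Lemma~\ref{lem:rules}(a),(c), it suffices to prove $\beta(G)\ge c_0d$ for irreducible $G$.

We start with three bounds. The laws of $\|x\|$ under $\gamma$ and $\cN(y,DI)$ differ for every $y$, since their tails differ. Their Bhattacharyya coefficient is continuous in $y$ and tends to zero as $\|y\|\to\infty$. By Lemma~\ref{lem:rules}(d), there is a nonincreasing function $\epsilon(d)>0$ with $\beta(G)\ge\epsilon(d)$.

Second, let $G$ be primitive. An abelian group has degree at most two, so Lemmas~\ref{lem:prim} and~\ref{lem:rules}(b),(c) give
\begin{equation}
\beta(G)\ge\epsilon(2)\,d/2-C\log^2d. \label{eq:prim}
\end{equation}

Third, suppose $G$ permutes $k$ orthogonal blocks transitively, with permutation group $P$. Let $H$ be the group induced on one block by its stabilizer; it is irreducible if $G$ is. Lemma~\ref{lem:rules}(b),(c) and (G2) give
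\begin{equation}
\beta(G)\ge k\beta(H)-\log|P|\ge k\big(\beta(H)-\log3\big)+\log3. \label{eq:imprim}
\end{equation}

\emph{Step 1: For irreducible groups, $\beta(G)\to\infty$ as $d\to\infty$.}
Suppose instead that $\Phi_{1/2}(G,y)$ stays bounded along a sequence with $d\to\infty$. For each $G$, choose nested systems of orthogonal blocks, of dimensions $d_0<d_1<\cdots$ up to $d$, with induced groups $H_0,H_1,\ldots$. Choose them so that $H_0$ is primitive and each $H_{j+1}$ permutes its sub-blocks of level $j$ primitively.

By (\ref{eq:imprim}), all the $\beta(H_j)$ are bounded. By (\ref{eq:prim}), $d_0$ is bounded. With $k=d_{j+1}/d_j$, (\ref{eq:imprim}) and (G2) give $\beta(H_{j+1})\ge k\epsilon(d_j)-C\log^2k$. By induction, $d_j$ is bounded for each fixed $j$. The number of levels therefore tends to infinity.

Fix $q$, and pass to a subsequence on which $d_0,\ldots,d_q$ are constant. Then $G\le\Gamma\wr\Sym_k$, where now $k=d/d_q\to\infty$ and $\Gamma$ is the group of all orthogonal maps of $\R^{d_q}$ that preserve the nested block systems.

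For $1\le j\le q$, consider the sum of the fourth powers of the norms of the level-$j$ blocks in $\R^{d_q}$. These $q$ quartics are $\Gamma$-invariant. They are linearly independent, since each has a cross term absent from the preceding ones. Project them onto the span of the Hermite polynomials of total degree four. This projection is injective on homogeneous quartics and commutes with $\Gamma$. After orthonormalization in $L^2(\gamma)$, we obtain a $\Gamma$-invariant polynomial map $p:\R^{d_q}\to\R^q$ with mean zero and identity covariance.

Let $\Sigma(v)$ be the covariance matrix of $p(v+\sqrt DZ)$. For $Y\sim\cN(0,(1-D)I)$, Mehler's formula shows that the conditional mean of $p(Y+\sqrt DZ)$ given $Y$ has covariance $(1-D)^4I$. So
\[
E\Sigma(Y)=\sigma^2I,\qquad\sigma^2=1-(1-D)^4<1.
\]
Gaussian smoothing is a bijection on polynomials and commutes with $\Gamma$. Hence there is a $\Gamma$-invariant matrix polynomial $\Xi$ with $E\,\Xi(v+\sqrt DZ)=\Sigma(v)$. It satisfies $E\,\Xi(X)=\sigma^2I$.

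Write $x$ and $y$ in terms of their $k$ blocks of level $q$. By Lemma~\ref{lem:rules}(d), no invariant test between $\gamma$ and $\cN(y,DI)$ can have both errors tending to zero along a subsequence. The statistic $\max_i\|x_i\|$ therefore shows that $\max_i\|y_i\|\le\log k$ eventually. Consequently, $k^{-1}\sum_i\Xi(x_i)$ has vanishing variance under both laws. The difference of its means must then tend to zero, so $k^{-1}\sum_i\Sigma(y_i)\to\sigma^2I$.

Let $S=k^{-1/2}\sum_ip(x_i)$, and let $\bar S$ be its mean under $\cN(y,DI)$. Under $\gamma$, $S$ converges in law to $\cN(0,I)$. Under $\cN(y,DI)$, the third moments of the $p(x_i)$ are bounded by a power of $\log k$. Lyapunov's theorem then shows that $S-\bar S$ converges in law to $\cN(0,\sigma^2I)$.

Test whether $\|S-\bar S\|^2\le\sigma q$. We have $\sigma^2<\sigma<1$, and a ball has the most standard Gaussian measure when it is centered at the origin. Both error probabilities are therefore at most $e^{-cq}+o(1)$. Since $q$ is arbitrary, Lemma~\ref{lem:rules}(d) contradicts the boundedness of $\Phi_{1/2}(G,y)$.

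\emph{Step 2: Linear growth.}
By Step 1, choose $d_*\ge2$ so that $\beta(G)\ge1+\log3$ for all irreducible $G$ with $d\ge d_*$. We prove by induction on $d\ge d_*$ that $\beta(G)\ge c_0d+\log3$.

If $G$ permutes at least two orthogonal blocks of dimension at least $d_*$, the claim follows from (\ref{eq:imprim}) and the induction hypothesis. Otherwise, $G$ is primitive, or it primitively permutes blocks of dimension less than $d_*$. Then (\ref{eq:prim}), or (\ref{eq:imprim}) with (G2), gives
\[
\beta(G)\ge\epsilon(d_*)\,d/d_*-C\log^2d.
\]
Take $c_0\le\epsilon(d_*)/(2d_*)$. The last bound proves the claim once $d$ exceeds a constant $d_{**}$. For $d_*\le d\le d_{**}$, the claim follows from the choice of $d_*$, provided $c_0\le1/d_{**}$. Finally, for $d<d_*$ we have $\beta(G)\ge\epsilon(d_*)\ge c_0d$. This completes the proof.

\begin{thebibliography}{99}
\bibitem{Dunn} J.~G. Dunn, ``Coding for continuous sources and channels,'' Ph.D. dissertation, Columbia Univ., 1965.
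\bibitem{BJW} T.~Berger, F.~Jelinek, and J.~K. Wolf, ``Permutation codes for sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~18, pp. 160--169, 1972.
\bibitem{Berger} T.~Berger, ``Optimum quantizers and permutation codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~18, pp. 759--765, 1972.
\bibitem{Sakrison} D.~J. Sakrison, ``A geometric treatment of the source encoding of a Gaussian random variable,'' \emph{IEEE Trans. Inform. Theory}, vol.~14, pp. 481--486, 1968.
\bibitem{NVG} H.~Q. Nguyen, L.~R. Varshney, and V.~K. Goyal, ``Concentric permutation source codes,'' arXiv:0909.0704, 2009.
\bibitem{Lu} L.~Lu, G.~Cohen, and P.~Godlewski, ``Composite permutation coding of speech waveforms,'' in \emph{Proc. ICASSP}, 1986, pp. 2359--2362.
\bibitem{Slepian} D.~Slepian, ``Group codes for the Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~47, pp. 575--602, 1968.
\bibitem{Finamore} W.~A. Finamore, S.~V.~B. Bruno, and D.~Silva, ``Vector permutation encoding for the uniform sources,'' in \emph{Proc. Data Compression Conf.}, 2004, p.~539.
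\bibitem{Green} B.~Green, ``On the width of transitive sets: Bounds on matrix coefficients of finite groups,'' \emph{Duke Math. J.}, vol.~169, 2020; corrected version, arXiv:1802.01904.
\bibitem{SSZ} A.~Sah, M.~Sawhney, and Y.~Zhao, ``The cylindrical width of transitive sets,'' arXiv:2101.11207, 2021.
\bibitem{Collins2} M.~J. Collins, ``Bounds for finite primitive complex linear groups,'' \emph{J. Algebra}, vol.~319, pp. 759--776, 2008.
\bibitem{KPS} J.~Kempe, L.~Pyber, and A.~Shalev, ``Permutation groups, minimal degrees and quantum computing,'' arXiv:quant-ph/0607204, 2006.
\bibitem{BW} K.~B\"or\"oczky, Jr. and G.~Wintsche, ``Covering the sphere by equal spherical balls,'' in \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}. Springer, 2003.
\bibitem{Collins1} M.~J. Collins, ``On Jordan's theorem for complex linear groups,'' \emph{J. Group Theory}, vol.~10, pp. 411--423, 2007.
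\bibitem{Maroti} A.~Mar\'oti, ``On the orders of primitive groups,'' \emph{J. Algebra}, vol.~258, pp. 631--640, 2002.
\bibitem{Dixon} J.~D. Dixon, ``The Fitting subgroup of a linear solvable group,'' \emph{J. Austral. Math. Soc.}, vol.~7, pp. 417--424, 1967.
\bibitem{AG} M.~Aschbacher and R.~Guralnick, ``Some applications of the first cohomology group,'' \emph{J. Algebra}, vol.~90, pp. 446--460, 1984.
\bibitem{LS} V.~Landazuri and G.~M. Seitz, ``On the minimal degrees of projective representations of the finite Chevalley groups,'' \emph{J. Algebra}, vol.~32, pp. 418--443, 1974.
\bibitem{Schur} I.~Schur, ``\"Uber die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen,'' \emph{J. Reine Angew. Math.}, vol.~139, pp. 155--250, 1911.
\bibitem{Rasala} R.~Rasala, ``On the minimal degrees of characters of $S_n$,'' \emph{J. Algebra}, vol.~45, pp. 132--181, 1977.
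\bibitem{Arimoto} S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, pp. 357--359, 1973.
\bibitem{Hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, pp. 1562--1575, 2006.
\bibitem{Talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, pp. 587--600, 1996.
\bibitem{DM} J.~D. Dixon and B.~Mortimer, \emph{Permutation Groups}. Springer, 1996.
\end{thebibliography}

\end{document}
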